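# Linear Loops with Rational Constants Are Polynomially Testable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number of random tests needed for a for loop whose upper bound is the input. Suppose that the specification and the tested program are such loops, with $k$ lines, no branches, rational constants, and multiplication only by constants. We prove that $O((k^{12}\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ exact tests suffice, for every input distribution and with no bound on the inputs or the constants. This holds although the VCP-dimension and the pseudo dimension of the class are infinite. No finite number of tests suffices if real constants or products of variables are allowed. We also prove that the zero sets of rational linear recurrence sequences of order $k$ have Vapnik-Chervonenkis dimension polynomial in $k$. The proofs count $p$-adic solutions of sparse systems for a large prime $p$.

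## 1 Introduction

A tester who runs a program on random inputs and sees no failure would like to conclude that failures are rare. Romanik and Vitter [RV96] asked how the number of tests needed for this conclusion depends on the constructs in the program. Their measure was the VCP-dimension, which is the Vapnik-Chervonenkis (VC) dimension of the sets on which programs are positive. For a loop with $k$ lines and at most $n$ iterations they proved the bound $O(k^2(\log k+n))$. For a loop that contains a branch and runs $x$ times on input $x$, they showed that the dimension is infinite. These results leave open which loops can be tested when the number of iterations is unbounded.

We answer this question for *linear loops*, which have no branches and multiply only by constants. Such loops compute Fibonacci numbers, compound interest, and all other linear recurrences. Their VCP-dimension is infinite already for four lines, so the method of [RV96] gives nothing. However, a test observes whether two outputs are equal, and equality behaves very differently from sign. Our main result (Theorem 3.3) is that linear loops with rational constants can be tested with a number of random inputs that is polynomial in the number of lines. Both restrictions are needed: four linear lines with real constants are not testable, and neither are three lines with rational constants and one product of variables.

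Bounds obtained from the degree of the computed polynomials, such as those of Goldberg and Jerrum [GJ95] and of Rónyai, Babai and Ganapathy [RBG01], grow with the number of iterations. They must do so, since they also hold for real constants. Karpinski and Macintyre [KM97] bounded the VC-dimension of programs with real exponentials by means of Khovanskii's theorem [Kho91]. Their method does not cover the oscillation caused by complex eigenvalues.

The closest results come from number theory. The inputs on which two linear loops agree are essentially the zeros of a linear recurrence. Schlickewei [Sch96], Schmidt [Sch99], and Amoroso and Viada [AV11] bounded the number of zeros of a nondegenerate rational recurrence in terms of its order. One can deduce from their work that the zero sets have finite VC-dimension, but the resulting bounds are at least exponential in the order. We obtain a polynomial bound (Corollary 3.1) without bounding the number of zeros. Instead we count the ways in which a given set of inputs can be divided into zeros and nonzeros.

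The count takes place in a $p$-adic field. We write each eigenvalue as a power of $p$, times an element of a fixed finite set, times a number close to 1, as Lenstra [Len99] did for sparse polynomials in one variable. Section 4 bounds the number of solutions of a sparse system close to 1. Section 5 extends the bound to zero patterns and to valuations. Section 6 uses it to control the unbounded powers of $p$.

Rojas [Roj04] states a bound for roots close to 1 that is stronger than that of Section 4. We give an independent proof for the following reason. The argument in the preprint version of [Roj04] bounds the number of isolated roots with given valuations by a mixed volume of faces of Newton polytopes. This step needs a transversality hypothesis that we cannot assume. For example, $y-x=y-(1+p)x+p^6=0$ has the isolated root $(p^5,p^5)$, while the corresponding mixed volume is zero.

## 2 Measuring Testing Complexity by Agreement

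Programs take one rational input, and outputs are compared exactly. We use the model of [RV96], with a test set size that is independent of the input distribution.

**Definition.** The *error* of a program $Q$ with respect to a specification $P$ and a probability measure $\mu$ on $\mathbb Q$ is $\mu\{x: P(x)\ne Q(x)\}$. A class is *randomly approximately testable with $m(\epsilon,\delta)$ tests* if the following holds for all $0<\epsilon,\delta<\frac12$, all $\mu$, and all $P$ in the class. With probability at least $1-\delta$ over $m(\epsilon,\delta)$ independent inputs drawn from $\mu$, every $Q$ in the class that agrees with $P$ on these inputs has error at most $\epsilon$.

The loss used in [RV96] is $|P-Q|$ truncated at a constant. Its expectation is at most that constant times our error, so our upper bounds apply to it as well.

A family of sets *shatters* a finite set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. Its *VC-dimension* is the largest size of a shattered set. By Sauer's lemma [Sau72], a family of VC-dimension $\Delta$ has at most $(d+1)^\Delta$ different intersections with a set of $d$ points.

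**Definition.** The *agreement dimension* of a class is the supremum, over $P$ in the class, of the VC-dimension of the sets $\{x:P(x)=Q(x)\}$, where $Q$ ranges over the class.

**Proposition 2.1** *A class of finite agreement dimension $\Delta$ is randomly approximately testable with $O((\Delta\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ tests. A class of infinite agreement dimension is not randomly approximately testable.*

*Proof.* The first statement is the $\epsilon$-net theorem [BEHW89], applied to the sets $\{x:P(x)\neq Q(x)\}$. For the second, let $\mu$ be uniform on a shattered set of size $2m$. Whichever $m$ inputs are drawn, some $Q$ agrees with $P$ on them and on no other point of the set. Its error is at least $\frac12$. □

## 3 Testing For Loops with Variable Bounds

**Definition.** The class $\mathcal P_k$ consists of the programs

```
P(x) := y_1 = c_1; ... ; y_k = c_k;
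        for i = l to x do
            y_1 = a_1 ∘_1 b_1;
              ...
            y_k = a_k ∘_k b_k;
        output(y_k)
```

where $l\in\mathbb Z$, $c_j\in\mathbb Q\cup\{x\}$, $\circ_j\in\{+,-,*\}$, and $a_j,b_j\in\mathbb Q\cup\{x,i,y_1,\dots,y_k\}$. The body is executed $\max(0,\lfloor x\rfloor-l+1)$ times. The class $\mathcal L_k$ of *linear loops* consists of those programs in $\mathcal P_k$ in which every multiplication has a constant operand.

### 3.1 Lower Bounds

**Theorem 3.1** *The VCP-dimension of $\mathcal L_4$ is infinite, and hence so is its pseudo dimension. The class $\mathcal P_3$ is not randomly approximately testable. Neither is the class obtained from $\mathcal L_4$ by allowing real constants.*

*Proof.* Take $l=1$. The body

$$y_1=a*y_4;\quad y_2=y_1-y_3;\quad y_3=y_4+0;\quad y_4=y_2+0$$

computes the recurrence $u_{x+1}=au_x-u_{x-1}$. With $a=2\cos\theta$, $u_{-1}=a$ and $u_0=2$, the output is $2\cos x\theta$. Given bits $b_1,\dots,b_d$, put $\theta=\pi\sum_j b_j4^{-j}$. The output at $x=4^j$ is positive if $b_j=0$ and negative if $b_j=1$. These signs persist when $a$ is replaced by a nearby rational. This proves the first statement.

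Now let $m\ge2$ be an integer. With $\theta=\pi/m$, $u_{-1}=-1$ and $u_0=0$, the output is $\sin x\theta/\sin\theta$. With $y_3$ initially 1, the body

$$y_1=m*i;\quad y_2=x-y_1;\quad y_3=y_3*y_2$$

has output $\prod_{i=1}^x(x-mi)$. Both outputs vanish at a positive integer $x$ exactly when $m\mid x$.

Take distinct primes $q_0,\dots,q_d$, and put $x_j=q_0\cdots q_d/q_j$ for $1\le j\le d$. For $S\subseteq\{1,\dots,d\}$, the number $m=q_0\prod_{j\in S}q_j$ divides $x_j$ exactly when $j\notin S$. Taking the zero program as the specification, we see that both classes have infinite agreement dimension. □

### 3.2 Upper Bounds

Our upper bounds follow from a theorem on exponential sums, which is proved in Section 6.

**Theorem 3.2** *Let $t\ge2$. Fix integers $n_1,\dots,n_d$ and algebraic numbers $a_{ij}$. Consider the sets*

$$Z(c,\lambda)=\Big\{j:\ \sum_{i=1}^t a_{ij}c_i\lambda_i^{n_j}=0\Big\},$$

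*where the $c_i$ are algebraic numbers and each $\lambda_i$ is a nonzero algebraic number of degree at most $t$. If these sets shatter $\{1,\dots,d\}$, then $d=O(t^{10}\log t)$.*

Write $\Delta(t)$ for this bound.

**Corollary 3.1** *The zero sets of the rational sequences satisfying a recurrence $u_{n+k}=r_1u_{n+k-1}+\dots+r_ku_n$, with $r_i\in\mathbb Q$ and $r_k\neq0$, have VC-dimension $O(k^{11})$.*

*Proof.* We may assume $k\ge2$. Such a sequence is $\sum_{i\le k}c_in^{e_i}\lambda_i^n$, with $0\le e_i<k$ and $\lambda_i$ of degree at most $k$. Theorem 3.2 applies to each choice of the $e_i$. If $d$ points are shattered, Sauer's lemma gives $2^d\le k^k(d+1)^{\Delta(k)}$. □

**Theorem 3.3** *The agreement dimension of $\mathcal L_k$ is $O(k^{12})$. Hence $\mathcal L_k$ is randomly approximately testable with $O((k^{12}\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ tests.*

*Proof.* Put $s=k+3$. One iteration multiplies the vector $(y_1,\dots,y_k,i,x,1)$ by a fixed rational $s\times s$ matrix, and the initial vector is affine in $x$. The inputs giving $0,1,\dots,s-1$ iterations form $s$ intervals, on each of which the output is affine in $x$. On the remaining interval, the Jordan form writes the output as a sum of at most $2s$ terms

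$$c\,x^{e}\lfloor x\rfloor^{e'}\lambda^{\lfloor x\rfloor},\qquad e\in\{0,1\},\quad 0\le e'<s,$$

where $\lambda\ne0$ has degree at most $s$. An affine function also has this form.

The difference of two programs in $\mathcal L_k$ is therefore a sum of $t=4s$ such terms on each of at most $2s+1$ intervals. On each interval there are $(2s)^t$ choices of the exponents $e,e'$, and Theorem 3.2 applies to each choice. If $d$ inputs are shattered, then

$$2^d\le(d+1)^{2s}\big((2s)^t(d+1)^{\Delta(t)}\big)^{2s+1}.$$

Thus $d=O(s^{11}\log^2s)$. Now apply Proposition 2.1. □

## 4 Counting $p$-adic Solutions

From now on, a *field* $K$ is an algebraically closed, complete, real-valued extension of $\mathbb C_p$. We write $v=-\log_p|\cdot|$ for its valuation and $\tilde K$ for its residue field. For an integer $\rho\ge1$, let

$$\mathbb D_\rho=\{z\in K^N: v(z_i-1)\ge\rho\text{ for all }i\},\qquad w_i=(z_i-1)/p^\rho .$$

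An affine form in the $w_i$ is *general* if its coefficients have absolute value at most 1, and both they and their residues avoid finitely many proper algebraic conditions, determined by the objects already chosen. Such forms always exist.

### 4.1 Proper Solutions

**Definition.** An *$r$-coset* is a variety $H\subseteq(K^*)^N$ given by $r$ equations $z^{e_i}=c_i$, where $c_i\in K^*$ and the $e_i\in\mathbb Z^N$ are linearly independent. It is smooth of pure dimension $n=N-r$. The sizes of the $e_i$ are not restricted.

A *proper component* of a system $(H;f_1,\dots,f_s)$ is the last member of a chain $Z_0\supset\dots\supset Z_s$ with the following properties: $Z_0$ is an irreducible component of $H$, the polynomial $f_i$ is not identically zero on $Z_{i-1}$, and $Z_i$ is an irreducible component of $Z_{i-1}\cap\{f_i=0\}$. It is a *proper curve* if $s=n-1$ and a *proper solution* if $s=n$.

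A solution is *nondegenerate* if $df_1,\dots,df_n$ are independent on $H$ there. Nondegenerate solutions are proper. Proper solutions need not be isolated, but the next lemma reduces their number to the nondegenerate case.

**Lemma 4.1** *Given neighborhoods of finitely many proper solutions of $(H;f_1,\dots,f_n)$, there is $\varepsilon\in\mathbb Q^n$ such that each neighborhood contains a nondegenerate solution of $(H;f_1-\varepsilon_1,\dots,f_n-\varepsilon_n)$.*

*Proof.* Consider a chain $Z_0\supset\dots\supset Z_n$ as above, with $Z_0$ any irreducible variety of dimension $n$, and an open neighborhood $U$ of the point $Z_n$. We claim that $f=\varepsilon$ has a solution in $U\cap Z_0$ whenever $\varepsilon_n,\dots,\varepsilon_1$ are chosen in this order, each nonzero and $p$-adically small enough given the earlier ones.

The function $f_n$ is nonconstant on the curve $Z_{n-1}$, so it takes the value $\varepsilon_n$ at a point $z'\in Z_{n-1}\cap U$. Choose components $Z_i'$ of $Z_i\cap\{f_n=\varepsilon_n\}$ with $\{z'\}=Z'_{n-1}\subset\dots\subset Z'_0$. If $f_i$ vanished on $Z'_{i-1}$ for some $i<n$, then $Z'_{i-1}$ would be a component of $Z_{i-1}\cap\{f_i=0\}$, by dimension. This happens for only finitely many $\varepsilon_n$. So the $Z'_i$ form a chain for $f_1,\dots,f_{n-1}$, and the claim follows by induction on $n$.

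We can make these choices for all the given solutions at once. We can also avoid the critical values of $f$, which lie in a hypersurface because the characteristic is zero. □

### 4.2 Facts about Curves

For a curve $X\subset(K^*)^N$, possibly reducible, let $X^{an}$ be the Berkovich space of its smooth projective model. A *function* is a rational function that is nonzero on the components under discussion. Fact F1 is the structure theory and slope formula of [BPR13, Section 3 and Theorem 5.15], and F2–F4 are standard consequences of it.

**F1.** Finitely many functions have a common *skeleton*. This is a finite metric graph in $X^{an}$, together with infinite rays ending at their zeros and poles. Each open edge is the central line of an annulus, and the complement of the skeleton is a union of open discs. Each $v(f)$ is affine on the edges and constant on the closure of each disc.

The directions at a type 2 point $\eta$ are the points $Q$ of a smooth projective curve $C_\eta$ over $\tilde K$. The *reduction* $\bar f$ is the residue of $f/c$, where $c\in K$ and $|c|=|f(\eta)|$; we take $c=1$ when possible. The slope of $v(f)$ in the direction $Q$ is $\mathrm{ord}_Q\bar f$, and its slope along a ray is the order of $f$ at the end. Thus a path on which $|f|$ increases can be continued, with $|f|$ increasing, until it ends at a pole.

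**F2.** Let $\Omega_\rho\subset X^{an}$ be the set where all $|w_i|\le1$. An *exit* is a direction $Q$ at a type 2 point $\eta\in\Omega_\rho$ such that, for some $i$, we have $|w_i(\eta)|=1$ and $\bar w_i$ has a pole at $Q$. There are finitely many exits, and a path can leave $\Omega_\rho$ only by an exit. Every component that meets $\Omega_\rho$ has an exit, since it is path connected and contains a pole of some $w_i$. If $f$ has no poles in $\Omega_\rho$, then its number of zeros there, with multiplicity, is $\sum_{\text{exits }Q}-\mathrm{ord}_Q\bar f$.

**F3.** Suppose $|f(\eta)|=1$ and $\bar f$ is nonconstant. For all units $c$ outside finitely many residue classes, the directions with $\bar f(Q)=\bar c$ are discs off the skeleton, and these discs contain $\deg\bar f$ zeros of $f-c$ with multiplicity. A neighborhood of $\eta$ contains all but finitely many of the discs at $\eta$.

**F4.** If $|f(\eta)|=|g(\eta)|=1$ and $d\bar g\neq0$, then $|df/dg|\le1$ at $\eta$, with residue $d\bar f/d\bar g$. (Expand $f$ as a power series on a disc at $\eta$ on which $g$ is a coordinate.)

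We need two further results.

**F5.** A connected finite étale cover of an open disc of degree less than $p$ is an isomorphism. Indeed, its Galois closure has degree prime to $p$, so [Ber93, Theorem 6.3.2] applies.

**F6.** In odd characteristic $p$, an irreducible plane curve of degree $d<p$ is reflexive [HK85]. Hence the Galois group of its $d$ intersection points with a generic line is the full symmetric group [Rat87].

**Lemma 4.2** *Suppose that every system consisting of an $r$-coset and $N-r$ polynomials of degree at most $D$ has at most $M$ proper solutions in $\mathbb D_\rho$. Let $X$ be a union of proper curves of an $r$-coset and $N-r-1$ such polynomials. Let $f$ be a quotient of two polynomials of degree at most $D$. Then $\deg\bar f\le M$ at every type 2 point of $\Omega_\rho$, so all slopes of $v(f)$ there have absolute value at most $M$. Moreover, $\Omega_{\rho'}$ has at most $NM$ exits for each $\rho'\ge\rho$.*

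*Proof.* Write $f=g_1/g_0$, and apply F3 at all points of $\Omega_\rho$ where $|f|=1$ and $\bar f$ is nonconstant. For a suitable $c$ the zeros obtained are simple and lie over distinct points of $X\cap\mathbb D_\rho$. They are proper solutions of the system extended by $g_1-cg_0$. So the degrees of $\bar f$ at these points sum to at most $M$. Scaling $f$ gives the first statement, and taking $f=(z_i-1)/p^{\rho'}$ gives the second. □

### 4.3 An Upper Bound on the Number of Solutions

Given integers $0\le R<N$ and $D\ge1$, define

$$D_r=(2N)^{R-r}D,\qquad \Lambda_r=2\cdot6^rD_0^N,\qquad M=\Lambda_R^N .$$

For $N\ge2$ we have $\log M=O(N^2(N\log N+\log D))$.

**Theorem 4.1** *Let $p>6NM^2$. A system consisting of an $R$-coset and $N-R$ polynomials of degree at most $D$ has at most $M$ proper solutions in $\mathbb D_{R+1}$.*

As in Khovanskii's method [Kho91], we remove one binomial equation at a time and replace it by a Jacobian. In our setting this squares the bound at each step, which is too costly. We therefore also track the prime factors of the lengths of Galois orbits. The bound on these grows only by a factor of six per step, and it controls the number of solutions. The function $\psi$ in Step 1 is the different studied in [CTT16], and the comparison of slopes is similar to one in [KRZ16].

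*Proof.* A system has *level $r$* if it consists of an $r$-coset and polynomials of degree at most $D_r$. We prove three statements about level $r$, for all fields at once, by induction on $r=0,\dots,R$.

- **(I)** There are at most $M$ proper solutions in $\mathbb D_{r+1}$.
- **(II)** Let $\sigma$ be an isometric automorphism of $K$ that fixes $\mathbb C_p$ and all coefficients of the system. Then the length of the $\sigma$-orbit of a proper solution in $\mathbb D_{r+1}$ has no prime factor larger than $\Lambda_r/2$.
- **(III)** Let $g_0,g_1,g_2$ be polynomials of degree at most $D_r$, none identically zero on a proper curve $X$. At each type 2 point of $\Omega_{r+1}$, the reductions of $g_1/g_0$ and $g_2/g_0$ satisfy a nonzero polynomial equation over $\tilde K$ of degree at most $\Lambda_r$.

**Step 1. There are fewer than $p$ proper solutions in $\mathbb D_{r+1}$.**

By Lemma 4.1 it suffices to count nondegenerate solutions. For $r=0$, Bézout's theorem gives the bound $D_0^N$, which also proves (II) at level 0.

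Let $r\ge1$ and $n=N-r$. Remove the last binomial and put $h=z^{e_r}/c_r-1$. Each nondegenerate solution in $\mathbb D_{r+1}$ lies on a proper curve of the remaining system, which has level $r-1$. Let $X$ be the union of these curves. We may assume that a solution exists, and then $|h|<1$ on $\Omega_r$.

Write $\theta g=(z_i\,\partial g/\partial z_i)_i$, and define

$$\xi g=\det(e_1,\dots,e_{r-1},\theta f_1,\dots,\theta f_n,\theta g).$$

The vector field $\xi$ is tangent to $X$ and nonzero on each component. We have $\xi h=(1+h)A$, where $A$ is the same determinant with last row $e_r$. The polynomial $A$ is nonzero at the nondegenerate solutions. On a component, choose a nonconstant coordinate $\tau$ and put $B=\xi\tau$. Then

$$dh/d\tau=(1+h)J,\qquad J=A/B,$$

and $A$, $B$, $\tau B$ have degree at most $nD_r+2\le D_{r-1}$. By (I) at level $r-1$, Lemma 4.2 applies on $\Omega_r$.

**Claim 4.1a.** *At a type 2 point of $\Omega_{r+1}$, every pole of $\bar h$ has order at most $2M$.*

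Suppose not. Start in the direction of such a pole and follow a path on which $|h|$ increases. The path leaves $\Omega_r$, since $h$ has no pole there. The slopes of $v(z_i-1)$ are bounded by $M$, so it first travels a distance of at least $1/M$ inside $\Omega_r$. We consider only this initial part.

On an edge, take an annulus coordinate $s$ with $|s|$ increasing. Let $m>0$ be the exponent of the dominant term of $h$, and put

$$\psi=v(s\,dh/ds)-v(h).$$

Termwise differentiation gives $0\le\psi\le v(m)$. Write $\tau=\sum b_js^j$. The dominant exponent of $\tau-b_0$ is nonzero and has absolute value at most $M<p$. Hence $|s\,d\tau/ds|=|\tau-b_0|=\inf_{a\in K}|\tau-a|$, and

$$\psi=v(J)+v(\tau-b_0)-v(h).$$

The infimum is continuous along the path, so $\psi$ is continuous across vertices. Its slope is at least $m-2M$.

On the first edge $m>2M$, so $\psi$ becomes positive at once. While $\psi>0$, the inequality $\psi\le v(m)$ gives $m\ge p^{\max(1,\psi)}$. The slope of $\psi$ is then at least $\frac12p^{\max(1,\psi)}$. So $\psi$ keeps increasing, and the distance travelled is at most

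$$\int_0^\infty 2p^{-\max(1,\psi)}\,d\psi<\frac4p<\frac1M .$$

This contradiction proves the claim.

By F2 and Lemma 4.2, $h$ has at most $2M\cdot NM<p$ zeros in $\Omega_{r+1}$.

**Step 2. Proof of (II) for $r\ge1$.**

Suppose that a prime $\ell>\Lambda_r/2=3\Lambda_{r-1}$ divides the orbit length of a solution $z$. The orbit length of any point close enough to $z$ is infinite or a multiple of that of $z$. So by Lemma 4.1 we may assume that $z$ is nondegenerate. Replacing $\sigma$ by a power, we may assume that the orbit has length $\ell$.

Choose a coordinate $\tau$ for which $a_0=\tau(z)$ is moved by $\sigma$, and put $a_j=\sigma^ja_0$. Since $\ell$ is prime, the ultrametric inequality shows that $a_0,\dots,a_{\ell-1}$ are equidistant. Let $E$ be the open disc $|\tau-a_0|<|a_1-a_0|$. Then $\sigma^jE$ is disjoint from $E$ unless $\ell\mid j$. Statement (II) at level $r-1$ now gives:

$(*)$ *No level $r-1$ system with $\sigma$-fixed coefficients has a proper solution in $\mathbb D_r$ with $\tau\in E$.*

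Let $X$ be the curve of Step 1 through $z$, and let $U$ be the connected component of $\tau^{-1}(E)\subseteq X^{an}$ that contains $z$. If $U$ contained a point with an exit from $\Omega_{r+1}$, then by F3 it would contain a point of $\Omega_{r+1}$ with $w_i=c$ for some nonconstant $w_i$ and some $c\in\mathbb C_p$. This contradicts $(*)$. Hence $U\subseteq\Omega_{r+1}$, and in particular $\tau$ is nonconstant on $X$.

By $(*)$, neither $A$ nor $B$ has a zero in $U$. So $\tau:U\to E$ is finite étale, and its degree is at most $M$ by (I) at level $r-1$. By F5 it is an isomorphism. Thus $U$ is an open unit disc with coordinate $s=(\tau-a_0)/(a_1-a_0)$. Let $\eta\in\Omega_{r+1}$ be its boundary point, and let $Q$ be the direction from $\eta$ into $U$.

Write $h=\sum_{m\ge1}h_ms^m$ on $U$. The derivative $dh/ds$ has no zeros in $U$. On any closed subdisc about $0$, the largest dominant exponent of $h$ is at most $2M<p$ by Claim 4.1a. It must be 1, since otherwise $dh/ds$ would have a zero. Therefore $|h|=|dh/ds|=|h_1|$ at $\eta$, and $\bar h(Q)=0$. By F4, with suitable scaling,

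$$d\bar h=\bar J\,d\bar s .$$

Let $F$ be the function field of $C_\eta$, and let $F_0=\tilde K(\bar s,\bar J)$. We show that $\bar h$ has small degree in $F_0$. The poles of $\bar h$ have order less than $p$, so each is a pole of $d\bar h$ of larger order. This gives

$$\deg\bar h\le\deg\bar J+2\deg\bar s. \tag{1}$$

In $F$ the right side is at most $3M$, and $[F:F_0]\le M<p$. The element $h^*=\mathrm{Tr}_{F/F_0}(\bar h)/[F:F_0]$ has the same differential as $\bar h$, and its degree in $F$ is at most $3M^2$. So $\bar h-h^*$ is a $p$th power of degree less than $p$, and is constant. Hence $\bar h\in F_0$. Inequality (1) holds in $F_0$ for the same reason as in $F$. Applying (III) at level $r-1$ to $B$, $(\tau-a_0)B$ and $A$, we obtain

$$\deg_{F_0}\bar h\le3\Lambda_{r-1}<\ell. \tag{2}$$

Finally we find $\ell$ zeros of $\bar h$. Give $K(T)$ the supremum norm of the closed disc $|T-a_0|\le|a_1-a_0|$, and let $K'$ be its completed algebraic closure. The disc is $\sigma$-invariant, so $\sigma$ extends isometrically to $K'$ with $\sigma T=T$. The point $\eta$ gives an isometric embedding of $K(X)$ in $K'$ with $\tau\mapsto T$. The image $z'$ of the coordinates is a proper solution in $\mathbb D_r$ of the level $r-1$ system extended by $\tau-T$. By (II) over $K'$, we have $\sigma^jz'=z'$ for some $j$ prime to $\ell$.

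Thus $\sigma^j$ preserves $K(z')$ and fixes $h(z')$ and $\tau(z')$. It induces an automorphism of $F$ that preserves $\tilde K$, multiplies $\bar h$ by a constant, and sends the reduction of $\tau-a_0$ to a multiple of the reduction of $\tau-a_j$. Its powers carry $Q$ to zeros of $\bar h$ at which $\bar s$ takes $\ell$ distinct values. These are distinct places of $F_0$, contradicting (2).

**Step 3. Proof of (III).**

Scale $\varphi_i=g_i/g_0$ to have absolute value 1 at the given point $\eta$. We may assume that $\bar\varphi_1$ and $\bar\varphi_2$ are nonconstant. They map $C_\eta$ onto an irreducible plane curve, whose degree $d$ we may assume to be at least 2.

Extend $\eta$ to $K(X)(\alpha,\beta)$ by the Gauss norm, and put $\gamma=\alpha\varphi_1+\beta\varphi_2$. The residues of $\alpha,\beta,\gamma$ are algebraically independent over $\tilde K$. Let $L$ be the completion of $K(\alpha,\beta,\gamma)$, whose residue field is $\tilde K(\bar\alpha,\bar\beta,\bar\gamma)$. Over the completed algebraic closure of $L$, the generic point $z$ of $X$ lies in $\mathbb D_{r+1}$. It is a proper solution of the level $r$ system extended by $\alpha g_1+\beta g_2-\gamma g_0$.

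The point $(\bar\varphi_1,\bar\varphi_2)$ is one of the $d$ distinct, conjugate intersection points of the plane curve with a generic line. Every automorphism over the residue field of $L$ lifts to an isometric automorphism over $L$. So $z$ has at least $d$ conjugates, and $d<p$ by Step 1.

Choose a prime $\ell$ with $d/2<\ell\le d$. By F6, some automorphism over $L$ moves $(\bar\varphi_1,\bar\varphi_2)$ in an orbit of length $\ell$. Then $\ell$ divides the orbit length of $z$, and (II) gives $d<2\ell\le\Lambda_r$.

**Step 4. Proof of (I).**

Let the system be $(H;f_1,\dots,f_n)$. Choose general affine forms $L_1,\dots,L_n$ in succession. Let $\nu_s$ be the number of points of $\mathbb D_{r+1}$ that lie on a proper component of $(H;f_1,\dots,f_s)$ and satisfy $L_1=\dots=L_{n-s}=0$. We must bound $\nu_n$.

First, $\nu_0\le1$. If $z\neq z'$ were two such points, then $u=(\log(z_i/z'_i))_i$ would lie in the $n$-dimensional space orthogonal to $e_1,\dots,e_r$. Also $|z-z'-u|<|u|$ in the maximum norm. The reduced linear parts of $L_1,\dots,L_n$ would then vanish on a nonzero vector in the reduction of that space. This is false for general forms.

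Next, take the proper components of $(H;f_1,\dots,f_s)$ on which $f=f_{s+1}$ is not identically zero, and intersect them with $L_1=\dots=L_{n-s-1}=0$. The result is a union $X$ of proper curves of level $r$, and $f$ vanishes identically on none of them.

At an exit $Q$, choose $w_i$ as in F2. By (III), $\bar f$ and $\bar w_i$ satisfy an equation of degree at most $\Lambda_r$. Two of its monomials must have the same order at $Q$. Together with the generality of $L_{n-s}$, this gives

$$-\mathrm{ord}_Q\bar f\le-\Lambda_r\,\mathrm{ord}_Q\bar w_i\le-\Lambda_r\,\mathrm{ord}_Q\bar L_{n-s}.$$

The zeros of the general form $L_{n-s}$ on $X$ are simple and occur at smooth points. Summing over the exits and using F2, we get $\nu_{s+1}\le\Lambda_r\nu_s$. Hence $\nu_n\le\Lambda_r^n\le M$. □

## 5 Zero Patterns and Valuations

We now pass from one system to a long list of polynomials.

**Definition.** Laurent polynomials in $z_1,\dots,z_n$ have *joint type $(R,D)$* if there are $R$ Laurent monomials such that each of them is a polynomial of degree at most $D$ in these monomials and in $z_1,\dots,z_n$.

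The graph of the $R$ monomials is an $R$-coset in $N=n+R$ variables, and it carries $\mathbb D_\rho$ into $\mathbb D_\rho$. So Theorem 4.1 and Lemma 4.2 apply to systems of joint type $(R,D)$ on $(K^*)^n$.

In this section $g_1,\dots,g_q$ are nonzero Laurent polynomials over $\mathbb C_p$ in $n$ variables. Each one separately has type $(t,2)$. Put

$$R=(2n+1)t,\qquad N=n+R,\qquad D=4\cdot3^n,\qquad\rho=R+1 .$$

Let $M$ be as in Section 4.3, and assume $p>6NM^2$. Note that $M$ does not depend on $q$.

**Lemma 5.1** *There are at most $(q+1)^nM$ sets of the form $\{j:g_j(z)=0\}$ with $z\in\mathbb D_\rho$.*

*Proof.* For each such set $S$ choose a point $z$ that gives it. Start from $(K^*)^n$. As long as some $g_j$ with $j\in S$ is not identically zero on the current variety, intersect with $g_j=0$ and keep a component through $z$. This ends with a proper component $Z_S$ of a sequence of at most $n$ polynomials. The polynomial $g_j$ vanishes on $Z_S$ exactly when $j\in S$, so the $Z_S$ are distinct.

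If an irreducible variety of positive dimension meets $\mathbb D_\rho$, then so does its intersection with a general hyperplane $L=0$. To see this, take a curve in the variety through a point of $\mathbb D_\rho$. The curve has an exit, and $\bar L$ has a pole at every exit, so F2 gives a zero.

Choose general forms $L_1,\dots,L_n$ and cut each $Z_S$ by the first $\dim Z_S$ of them. We obtain a proper solution in $\mathbb D_\rho$ of one of at most $(q+1)^n$ systems of joint type $(R,D)$. Distinct $Z_S$ of the same dimension give distinct points, since their intersection has smaller dimension. Now apply Theorem 4.1. □

The next lemma says that the vector of valuations lies in an affine space of dimension at most $n$, with small integer directions and few possible offsets.

**Lemma 5.2** *There is a set $\mathcal V\subset\mathbb R^q$ of size at most $(2^n(q^2+n))^nM$ with the following property. For every $z\in\mathbb D_\rho$ over $\mathbb C_p$ there are $V\in\mathcal V$, real numbers $\alpha_1,\dots,\alpha_n$, and vectors $b_1,\dots,b_n\in\mathbb Z^q$ with entries in $[-M,M]$, such that*

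$$v(g_j(z))=V_j+\sum_{i=1}^n\alpha_ib_{ij}\qquad\text{whenever }g_j(z)\ne0 .$$

*Proof.* Move $z$ slightly, in a larger field, to a point $z^{(0)}$ whose coordinates are algebraically independent over $\mathbb C_p$. This does not change the valuations in question. We construct points $z^{(1)},\dots,z^{(n)}\in\mathbb D_\rho$ over larger fields, and rational functions $\varphi_i=A_i/B_i$ over $\mathbb C_p$, with three properties.

1. The coordinates of $z^{(i)}$ are algebraically independent over $\mathbb C_p$.
2. The values $\varphi_1(z^{(i)}),\dots,\varphi_i(z^{(i)})$ are units whose residues are algebraically independent over $\overline{\mathbb F}_p$.
3. The vector $(v(g_j(z^{(i)}))-v(g_j(z^{(i-1)})))_j$ is a real multiple of an integer vector $b_i$ with entries in $[-M,M]$.

Suppose $z^{(i-1)}$ has been constructed over $K$. Choose $n-i$ coordinates that are algebraically independent together with $\varphi_1,\dots,\varphi_{i-1}$. By property 1, these $n-1$ functions have independent differentials at $z^{(i-1)}$. Holding them constant defines a proper curve $X$ through that point. A nonzero tangent field $\xi$ is given by the determinant whose rows are the vectors $B_m\theta A_m-A_m\theta B_m$ for $m<i$, the unit vectors of the chosen coordinates, and $\theta g$. We check below that the equations of $X$ and any one $g_j$ have joint type $(R,D)$. Hence $\deg\bar g_j\le M$ at all type 2 points of $\Omega_\rho$, by Lemma 4.2.

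Define the *rank* of a type 2 point $\eta\in\Omega_\rho$ as the dimension of the span of the vectors $(\mathrm{ord}_Q\bar g_j)_j$ for $Q\in C_\eta$. Call $\eta$ *final* if it has an exit or has rank at least two. There are finitely many final points, by F1 and F2.

Follow a path in $\Omega_\rho$ from $z^{(i-1)}$ to a point with an exit, for as long as all $v(g_j)$ stay constant. If we stop at a final point, put $b_i=0$. Otherwise we stop at a point of rank one. Let $b_i$ be a nonzero order vector there, choose $j$ with $b_{ij}\ne0$, and walk on with $|g_j|$ increasing. At each point that is not final, all order vectors are proportional to that of the incoming direction, and hence to $b_i$. Since $g_j$ has no pole in $\Omega_\rho$, the walk reaches a final point, and we stop at the first one.

Let $\eta$ be the final point at which we stop. Let $z^{(i)}$ be the generic point of $X$, with the absolute value $\eta$. Properties 1 and 3 hold, and the values of $\varphi_1,\dots,\varphi_{i-1}$ are unchanged. For property 2 it suffices to find $\varphi_i$ that is a unit with nonconstant residue at $\eta$. If $\eta$ has an exit, take a suitable $w_m$. Otherwise there are two indices $j,j'$ and two directions whose matrix of orders has nonzero determinant. This determinant has absolute value at most $2M^2<p$. So $d\bar g_j/\bar g_j$ and $d\bar g_{j'}/\bar g_{j'}$ are linearly independent over $\tilde K$, as their residues show. By F4 we may take

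$$\varphi_i=\frac{g_{j'}\,\xi g_j}{g_j\,\xi g_{j'}} .$$

The operator $\theta$ preserves type. So if $d_i$ is the larger of the degrees of $A_i$ and $B_i$ in the sense of type, then $d_i\le4+2\sum_{m<i}d_m$, and $d_i\le4\cdot3^{i-1}$. The functions $\varphi_1,\dots,\varphi_i$ involve at most $2it$ monomials. This verifies the joint type used above.

There are at most $2^n(q^2+n)$ choices at each step. Fix the resulting sequence $\varphi_1,\dots,\varphi_n$, and put $T_i=\varphi_i(z^{(n)})$. By property 2, $\mathbb C_p(T_1,\dots,T_n)$ carries the Gauss norm. The field $\mathbb C_p(z^{(n)})$ is a finite extension of it, and so embeds isometrically in one fixed completed algebraic closure. There $z^{(n)}$ is a nondegenerate solution of the fixed system $A_i=T_iB_i$. Theorem 4.1 leaves at most $M$ possibilities for the vector $(v(g_j(z^{(n)})))_j$. Let $\mathcal V$ be the set of all these vectors. □

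## 6 Complexity of Exponential Sums

We now prove Theorem 3.2. Assume that the sets $Z(c,\lambda)$ shatter $\{1,\dots,d\}$. Use the constants of Section 5 with $n=2t$, and choose a prime $p$ with $6NM^2<p\le12NM^2$. Then

$$\rho=O(t^2),\qquad\log M=O(t^6\log t),\qquad\log p=O(t^6\log t).$$

We first show that many exponents $n_j$ cannot lie in a space with small integer directions.

**Lemma 6.1** *There is $J_0=O(t^8\log t)$ with the following property. If $J\subseteq\{1,\dots,d\}$ and $(n_j)_{j\in J}$ lies in the real span of $2t$ integer vectors with entries in $[-2M,2M]$, then $|J|\le J_0$.*

*Proof.* Write $n_j=\sum_m\alpha_mb_{mj}$ for $j\in J$. We may take the $\alpha_m$ rational, with a common denominator $e$. Choose an $e$th root $\kappa_i$ of $\lambda_i$ and put $\kappa_{im}=\kappa_i^{e\alpha_m}$. Then $\lambda_i^{n_j}=\prod_m\kappa_{im}^{b_{mj}}$.

After multiplication by $\prod_{i,m}\kappa_{im}^{2M}$, the sums indexed by $J$ become fixed polynomials of degree at most $9t^2M$ in the $t+2t^2$ variables $c_i,\kappa_{im}$. By [RBG01], $q$ polynomials of degree at most $D'$ in $s$ variables have at most $\binom{qD'+s}{s}\le(qD'+1)^s$ zero patterns. Since $J$ is shattered,

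$$2^{|J|}\le(9t^2M|J|+1)^{3t^2},$$

and so $|J|=O(t^2\log M)$. □

*Proof of Theorem 3.2.* Embed the algebraic numbers in $\mathbb C_p$. Since $p>t$, every extension of $\mathbb Q_p$ of degree at most $t$ is tamely ramified. There are $e$ such fields with ramification index $e$ and a given residue degree, and so at most $t^2$ in all. Each has at most $p^{t\rho}$ classes of units modulo $p^\rho$. Hence there is a set $W$ of size at most $t^3p^{t\rho}$ such that every admissible $\lambda_i$ can be written

$$\lambda_i=p^{\beta_i}\omega_iu_i,\qquad\beta_i\in\mathbb Z,\quad\omega_i\in W,\quad v(u_i-1)\ge\rho .$$

Multiplying $c$ by a power of $p$ does not change $Z(c,\lambda)$. So we may assume that

$$z=(u_1,\dots,u_t,1+c_1,\dots,1+c_t)\in\mathbb D_\rho .$$

The integers $\beta_i$ are unbounded. We show that those of their differences that matter have few possible values.

A *record* for $(c,\lambda)$ consists of $\omega_1,\dots,\omega_t$, a partition of $\{1,\dots,t\}$ into blocks, and the differences $\beta_i-\beta_{i'}$ within each block. For a block $I$ put $\beta_I=\beta_{\min I}$. The record determines the polynomials

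$$g_{I,j}(z)=\sum_{i\in I}a_{ij}\,(p^{\beta_i-\beta_I}\omega_i)^{n_j}\,(z_{t+i}-1)\,z_i^{n_j}.$$

There are at most $td$ of them, each of type $(t,2)$. We discard those that are identically zero when applying Section 5. The $j$th exponential sum equals

$$\sum_Ip^{\beta_In_j}g_{I,j}(z). \tag{3}$$

Call $j$ *mixed* if (3) vanishes but some $g_{I,j}(z)$ does not. In that case two nonzero terms of (3) have the same valuation.

Suppose that more than $t^2J_0$ indices are mixed. Then there are blocks $I\ne I'$ and a set $J$ with $|J|>J_0$ such that

$$v(g_{I,j}(z))-v(g_{I',j}(z))=\gamma n_j\quad(j\in J),\qquad\gamma=\beta_{I'}-\beta_I,$$

with both valuations finite. Apply Lemma 5.2 and subtract the coordinates belonging to the two blocks. This gives

$$\gamma\,(n_j)_{j\in J}\in V'+\mathrm{span}(b'_1,\dots,b'_{2t}), \tag{4}$$

where $V'$ comes from a vector $V\in\mathcal V$ and the $b'_m$ have integer entries in $[-2M,2M]$.

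By Lemma 6.1, $(n_j)_{j\in J}$ is not in this span. By linear algebra, the same is true after restriction to some $J'\subseteq J$ of size at most $2t+1$. Relation (4), restricted to $J'$, then determines $\gamma$. So $\gamma$ is determined by $I$, $I'$, $V$, $J'$, and the entries of the $b_m'$ on $J'$.

Merge $I$ and $I'$ to obtain a new record. Over all $(c,\lambda)$, the number of new records that can arise from a given record is at most

$$\Theta=t^2\cdot\big(2^{2t}(t^2d^2+2t)\big)^{2t}M\cdot(d+1)^{2t+1}\cdot(4M+1)^{2t(2t+1)},$$

and $\log\Theta=O(t^8\log t+t\log d)$.

Start with the partition into singletons, for which there are at most $|W|^t$ records. Merge as long as more than $t^2J_0$ indices are mixed. This stops after fewer than $t$ merges, since a record with one block has no mixed indices. So at most $t|W|^t\Theta^t$ records occur.

For the last record, $Z(c,\lambda)$ is determined by the zero pattern of the $g_{I,j}(z)$ and by the set of mixed indices. Lemma 5.1 gives

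$$2^d\le t\,|W|^t\,\Theta^t\,(td+1)^{2t}M\sum_{m\le t^2J_0}\binom dm .$$

If $d<10t^2J_0$, the theorem holds. Otherwise the last sum is at most $2^{d/2}$. Since $t\log|W|=O(t^{10}\log t)$, we get $d=O(t^{10}\log t+t^2\log d)$, and hence $d=O(t^{10}\log t)$. □

## 7 Conclusion

Unbounded iteration does not by itself prevent random testing. Linear loops with rational constants need only polynomially many exact tests, whatever the sizes of their inputs and constants. The VCP-dimension does not detect this, and neither can any measure that treats rational and real constants alike.

We have not tried to minimize the exponents. The VC-dimension in Corollary 3.1 is at least $k$, since the first $k$ terms of a recurrence are arbitrary, and its true order of growth remains open. We also do not know whether polynomially many tests suffice when linear loops are nested or followed by arbitrary straight line code. Finally, the untestable class in $\mathcal P_3$ reads the input inside the body. It would be interesting to know whether nonlinear loops with rational constants are testable when the input serves only as the loop bound.
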